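# Oblivious Data Beyond $\mathcal H$-Independence: The Sample Complexity of Fair Kernel Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data is needed to turn kernel features into features that are nearly independent of a sensitive variable. Grünewälder and Khaleghi (2020) solved a relaxation of this problem in which only conditional means are equalized, and asked whether complete independence can be reached. We show that their features typically determine the sensitive variable exactly. We then construct, from a sample, features whose $\beta$-dependence on the sensitive variable is at most $\delta$ and whose distortion is within $\eta$ of that of the best completely independent features. For $K$ groups and the kernels $\exp(-|x-y|^\alpha)$ on $[0,1]^d$, the necessary and sufficient sample size is of order $K\eta^{-d/\alpha}\delta^{-2}$, with no assumption on the distribution and no logarithmic factor. For a sensitive variable in $[0,1]^m$ with a Lipschitz conditional mean embedding, and for fixed $\eta$, the dependence decays at the optimal rate $n^{-1/(m+2)}$ for every continuous characteristic kernel. We also determine the cost of decreasing $\eta$ in this model: it is polynomial for the Laplace kernel and superpolynomial for the Gaussian kernel.

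## 1 Introduction

A model fitted to records of past decisions can reproduce the biases behind those decisions. One remedy is to modify the features $X$ before any model is fitted, so that they no longer carry information about a sensitive variable $S$. The modification should be small, and it has to be learned from a sample while remaining valid for new individuals.

Grünewälder and Khaleghi (2020) study this task in a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with feature map $\phi$. Their main result (Proposition 4) is that
$$Z^\circ=\phi(X)-E^S\phi(X)+E\phi(X) \tag{1}$$
is the closest variable to $\phi(X)$ that is *$\mathcal H$-independent* of $S$, meaning that its conditional mean given $S$ is constant. They estimate it at rate $n^{-1/2}$ when $S$ takes finitely many values, and at rate $n^{-1/(2m+2)}$ when $S\in[0,1]^m$ (Propositions 5 and 6). The constraint controls linear functionals of $Z^\circ$, and the authors leave complete independence open. This leads to the following question.

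> *How many observations are needed to make the features nearly independent of $S$, while distorting them hardly more than independence requires?*

**Contributions.** We strengthen the constraint from $\mathcal H$-independence to independence, measured in total variation so that every downstream predictor is covered. The difference is substantial: by Proposition 1, $S$ is typically a function of $Z^\circ$.

For $K$ groups and any continuous kernel, Proposition 5 shows that $O(KN(\eta)/\delta^2)$ observations suffice for excess distortion $O(\eta)$ and dependence $\delta$. Here $N(\eta)$ is the approximate min-plus rank of the distortion. The result holds for every constraint on the joint law of the new features and $S$, so it includes both $\mathcal H$-independence and independence. Proposition 7 treats continuous $S$ under the Lipschitz hypothesis of Grünewälder and Khaleghi, without their density and Donsker assumptions. Proposition 8 gives lower bounds.

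For $k_\alpha(x,y)=\exp(-|x-y|^\alpha)$ on $[0,1]^d$, these results combine into Theorem 1, which includes the following exact orders.

| Sensitive variable | Kernel | Sample complexity |
|---|---|---|
| $K$ values, no assumptions | $0<\alpha\le2$ | $K\eta^{-d/\alpha}\delta^{-2}$ |
| in $[0,1]^m$, conditional law Lipschitz in total variation | $0<\alpha\le2$ | $\eta^{-d/\alpha}\delta^{-2-m}$ |
| in $[0,1]^m$, conditional mean embedding Lipschitz | $0<\alpha\le1$ | $\eta^{-d/\alpha-m(d+\alpha)/(2\alpha)}\delta^{-2-m}$ |

**Related Work.** At the population level, optimal independent features are described by Wasserstein barycenters (Gordaliza et al., 2019; Chzhen et al., 2020; Le Gouic et al., 2020; Xu and Strohmer, 2023). Our concern is the statistical problem.

Finite-sample guarantees are known for scalar predictions (Chzhen et al., 2020), finite alphabets (Calmon et al., 2017; Diaz et al., 2020) and finitely many class labels (Xian et al., 2023). For multivariate features, de Lara et al. (2021) give a consistent extension of empirical transport maps. Jovanović et al. (2023) certify finite-valued encoders, without comparing them to the optimal distortion. Recent kernel methods target independence relative to a chosen family of functionals (Mogharabin et al., 2026).

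Closest to our formulation are Nietert and Goldfeld (2025), who learn stochastic transport maps without regularity assumptions and score them by an optimality gap and a feasibility gap. Their feasibility gap is a Wasserstein distance, which does not control dependence in total variation. The exponent $d/\alpha$ also governs the estimation of transport *costs* (Hundrieser et al., 2024). We know of no earlier matching bounds for the problems in the table.

Several of our tools have precedents.

- Min-plus approximation by quadratics comes from optimal control (Fleming and McEneaney, 2000; Gaubert et al., 2011).
- Our partitions are those of semi-discrete transport (Aurenhammer et al., 1998), with entropic smoothing (Cuturi, 2013). Xian et al. (2023) used the combinatorial dimension of such partitions in fair classification.
- Leaving some observations unchanged is the random repair of Gordaliza et al. (2019).
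- Leaving the most expensive observations unchanged is related to trimming (Álvarez-Esteban et al., 2012) and to the population optimum under a total variation penalty (Generali Lince et al., 2026).

**Organization.** Sections 2 and 3 give the notation and the problem. Section 4 measures the dependence left by (1). Section 5 shows how to transfer a transformation from one distribution to another. Section 6 gives the estimator and the upper and lower bounds. Proofs are in Appendix A.

## 2 Preliminaries

Let $\mathbb X$ be a compact metric space and $k$ a continuous positive definite kernel with $k(x,x)\le1$, RKHS $\mathcal H$ and feature map $\phi$. The space $\mathbb S$ is finite or equal to $[0,1]^m$. We write $P$ for the law of $(X,S)$, $P_s$ for the law of $X$ given $S=s$, and $P_n$ for the empirical measure of $n$ independent copies of $(X,S)$. The Euclidean norm is $|\cdot|$ and the norm of $\mathcal H$ is $\|\cdot\|$.

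**Mean embeddings.** For a finite signed measure $\pi$ put $\mu(\pi)=\int\phi\,d\pi$. The kernel is *characteristic* if $\mu$ is injective on probability measures. Let $\mathcal K$ be the closed convex hull of $\phi[\mathbb X]$ and let $\mathcal Z=\mathcal K-\mathcal K+\mathcal K$. The set $\mathcal Z$ is compact and convex, and it contains $\phi[\mathbb X]$ and the values of $Z^\circ$.

**Dependence.** Let $\mathrm{TV}(\pi,\pi')=\sup_A|\pi(A)-\pi'(A)|$. The $\beta$-dependence of $Z$ and $S$ is
$$\beta(Z,S)=\mathrm{TV}\big(\mathrm{Law}(Z,S),\mathrm{Law}(Z)\otimes\mathrm{Law}(S)\big)=E\,\mathrm{TV}\big(\mathrm{Law}(Z\mid S),\mathrm{Law}(Z)\big).$$
It vanishes exactly under independence, and it cannot increase when a function is applied to $Z$ or to $S$. By the triangle inequality, changing the joint law by $\epsilon$ in total variation changes $\beta$ by at most $3\epsilon$.

## 3 Problem Formulation

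A *transformation* $Q$ is a Markov kernel from $\mathbb X\times\mathbb S$ to $\mathcal H$. We allow randomization because atoms may have to be split. For $(X,S)\sim P$ and $Z\sim Q(\cdot\mid X,S)$, let $\mathcal L(P,Q)$ be the law of $(Z,S)$, let $\beta(P,Q)=\beta(Z,S)$, and define the distortion
$$R(P,Q)=E\,c(X,Z),\qquad c(x,z)=\|\phi(x)-z\|^2 .$$
For $\tau\ge0$ put $R_\tau(P)=\inf\{R(P,Q):\beta(P,Q)\le\tau\}$. Thus $R_0(P)$ is the least distortion compatible with complete independence. The constant $Z=E\phi(X)$ shows that $R_\tau(P)\le1$. Projecting $Z$ onto $\mathcal Z$ increases neither $R$ nor $\beta$, so from now on transformations take values in $\mathcal Z$.

**Problem 1.** Given $n$ observations from $P$, find a transformation $\hat Q$ with
$$R(P,\hat Q)\le R_0(P)+\eta\qquad\text{and}\qquad\beta(P,\hat Q)\le\delta .$$

Both quantities refer to a new observation, with the training sample held fixed. For a set $\mathcal P$ of distributions, $n^*(\mathcal P)$ denotes the least $n$ for which some, possibly randomized, learner solves Problem 1 on an event of probability at least $3/4$, for every $P\in\mathcal P$. We consider three models.

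- $\mathcal P_K$ consists of all distributions on $\mathbb X\times\{1,\dots,K\}$, where $K\ge2$.
- $\mathcal P_{\rm TV}$ consists of the distributions on $\mathbb X\times[0,1]^m$ with $\mathrm{TV}(P_s,P_{s'})\le L|s-s'|$.
- $\mathcal P_{\mathcal H}$ consists of the distributions on $\mathbb X\times[0,1]^m$ with $\|\mu(P_s)-\mu(P_{s'})\|\le L|s-s'|$.

Here $L>0$ is fixed, and the inequalities are required for $s,s'$ in a set of full measure. The last condition is the Lipschitz hypothesis in Proposition 6 of Grünewälder and Khaleghi (2020).

## 4 The dependencies left by $\mathcal H$-independence

It has been observed empirically that erasure in one kernel space need not protect against other nonlinear predictors (Ravfogel et al., 2022). For the features (1), the remaining dependence can be computed exactly.

**Proposition 1.** *Suppose that $k$ is characteristic and that the laws $P_s$ are atomless and pairwise distinct. Then $S$ is a measurable function of $Z^\circ$, and*
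$$\beta(Z^\circ,S)=1-\sum_sP(S=s)^2.$$
*In particular, $\beta(Z^\circ,S)=1$ if $S$ has no atoms.*

*Proof.* See Appendix A.1.

The conclusion holds however close the laws $P_s$ are to one another. Problem 1 therefore needs a different construction.

## 5 Transferring features between distributions

A transformation fitted to $P_n$ is only determined at the sample points, and it must be extended to new ones. The difficulty of doing so is measured by the following quantity.

**Definition 1 (Min-plus rank).** $N(\eta)$ is the least $N$ for which there are bounded measurable functions $a_j:\mathbb X\to\mathbb R$ and $b_j:\mathcal Z\to\mathbb R$, $j\le N$, with
$$c(x,z)\le\min_{j\le N}\big(a_j(x)+b_j(z)\big)\le c(x,z)+\eta\qquad\text{for all }x,z. \tag{2}$$

For $0<\alpha\le2$, call a kernel on $[0,1]^d$ *$\alpha$-smooth* with constant $A>0$ if for all $x,y$ there is $v\in\mathbb R^d$ with $|v|\le A$ and
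$$|k(x',y)-k(x,y)-v\cdot(x'-x)|\le A|x'-x|^\alpha\qquad\text{for all }x'.$$
The kernel $k_\alpha$ is $\alpha$-smooth. Indeed, it is $\alpha$-Hölder if $\alpha\le1$, and it has a bounded $(\alpha-1)$-Hölder gradient if $\alpha>1$.

**Proposition 2.** *$N(\eta)$ is finite for every $\eta>0$. If $k$ is $\alpha$-smooth, then $N(\eta)\le C\eta^{-d/\alpha}$ for $\eta\le1$, where $C$ depends only on $d,\alpha,A$.*

*Proof.* See Appendix A.2.

Fix functions as in (2) with $N=N(\eta)$, and let $\mathbb S=\{1,\dots,K\}$. For $w\in\mathbb R^{K\times N}$, let $J_w(x,s)$ be the smallest $j$ that minimizes $a_j(x)+w_{s,j}$. Let $\mathcal A$ be the class of sets
$$A_{w,t}=\{(x,s):a_j(x)>t_{s,j}\text{ for }j=J_w(x,s)\},\qquad w,t\in\mathbb R^{K\times N},$$
and put $\Delta(P,P')=\sup_{A\in\mathcal A}|P(A)-P'(A)|$.

**Proposition 3.** *The VC dimension of $\mathcal A$ is less than $8KN$. Consequently, for a universal constant $C$, with probability at least $1-\gamma$,*
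$$\Delta(P,P_n)\le C\sqrt{\frac{KN+\log(1/\gamma)}{n}} .$$

*Proof.* See Appendix A.3.

The next result is the main step. It says that distributions which are close in $\Delta$ admit nearly the same transformations.

**Proposition 4 (Transfer).** *Let $0<\epsilon\le1/4$. From any distribution $P$ and transformation $Q$ one can construct a transformation $Q'=\mathsf T_\epsilon(P,Q)$ such that, for every $P'$ with $\Delta(P,P')\le\epsilon$,*
$$R(P',Q')\le R(P,Q)+2\eta\qquad\text{and}\qquad\mathrm{TV}\big(\mathcal L(P',Q'),\mathcal L(P,Q)\big)\le4\epsilon .$$

*Proof.* See Appendix A.4.

The transformation $Q'$ assigns one of $N$ labels to $(x,s)$ and draws its output from a law that depends only on $s$ and the label. On a fraction at most $3\epsilon$ of the inputs, chosen where an upper bound on the cost is largest, it returns $\phi(x)$ instead. This saving pays for the sampling error, which is why $\epsilon$ does not appear in the distortion bound.

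## 6 Generating oblivious features from data

### 6.1 The estimator

Let $\mathbb S=\{1,\dots,K\}$ and let $\mathcal C$ be any set of laws on $\mathcal Z\times\mathbb S$. Put
$$R_{\mathcal C}(P)=\inf\{R(P,Q):\mathcal L(P,Q)\in\mathcal C\}.$$
For the set $\mathcal C_\tau$ of laws with $\beta\le\tau$, this is $R_\tau(P)$. For the set of $\mathcal H$-independent laws, it is the distortion of $Z^\circ$. With $\epsilon=\delta/24$, the estimator has two steps.

1. Find $Q_n$ that minimizes $R(P_n,Q)$ to within $\eta$, subject to $\mathrm{TV}(\mathcal L(P_n,Q),\mathcal C)\le4\epsilon$. If no $Q$ is feasible, choose $Q_n$ arbitrarily.
2. Return $\hat Q=\mathsf T_\epsilon(P_n,Q_n)$.

For $\mathcal C_\tau$, we may project the output of $Q_n$ onto the convex hull of $\phi(X_1),\dots,\phi(X_n)$. This preserves feasibility and does not increase the empirical distortion. Each new feature is then either $\phi(x)$ or a convex combination of training features, so the oblivious kernel matrix requires only kernel evaluations.

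### 6.2 Controlling the errors

**Case 1: finitely many sensitive values.**

**Proposition 5.** *There is a universal constant $C$ with the following property. Let $\eta,\delta,\gamma\in(0,1)$, let $R_{\mathcal C}(P)<\infty$, and let*
$$n\ge C\,\frac{KN(\eta)+\log(1/\gamma)}{\delta^2}.$$
*Then, with probability at least $1-\gamma$,*
$$R(P,\hat Q)\le R_{\mathcal C}(P)+5\eta\qquad\text{and}\qquad\mathrm{TV}\big(\mathcal L(P,\hat Q),\mathcal C\big)\le\delta/3 .$$
*For $\mathcal C=\mathcal C_\tau$, the second inequality gives $\beta(P,\hat Q)\le\tau+\delta$.*

*Proof.* See Appendix A.5.

**Case 2: $[0,1]^m$-valued sensitive features.** We divide $[0,1]^m$ into cubes and treat the cubes as groups. Under $\mathcal P_{\mathcal H}$, the laws $P_s$ within one cube can still be mutually singular. We therefore first round $X$ at random, with rounding probabilities taken from $\mathcal H$ up to constants.

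**Definition 2 (Smooth rounding).** $B(\rho)$ is the infimum of all $B$ for which there are points $x_1,\dots,x_r\in\mathbb X$ and functions $\psi_1,\dots,\psi_r\ge0$ with sum one such that

1. $\sum_i\psi_i(x)\|\phi(x)-\phi(x_i)\|^2\le\rho^2$ for all $x$;
2. every partial sum $\sum_{i\in I}\psi_i$ is a constant plus an element of $\mathcal H$ of norm at most $B$.

**Proposition 6.** *Let $0<\rho\le1$. If $k$ is characteristic, then $B(\rho)<\infty$. For $k_\alpha$ on $[0,1]^d$, with $C$ depending only on $d$ and $\alpha$,*
$$B(\rho)\le C\rho^{-(d+\alpha)/\alpha}\quad(\alpha<2),\qquad B(\rho)\le\exp\big(C\rho^{-1}\log(2/\rho)\big)\quad(\alpha=2).$$

*Proof.* See Appendix A.6.

**Proposition 7.** *Let $\eta,\delta\in(0,1/3]$, $\gamma\in(0,1)$ and $\tau\ge0$. For the model $\mathcal P_{\rm TV}$ set $B=1$. For the model $\mathcal P_{\mathcal H}$ set $B=B(\rho)$ with $\rho^2=\eta\max(\eta,\delta)$; if $1-k$ is a metric on $\mathbb X$, one may take $\rho^2=\eta$ instead. Suppose that*
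$$n\ge C\,\frac{N(\eta)\,(1+LB\sqrt m/\delta)^m+\log(1/\gamma)}{\delta^2},$$
*with $C$ as in Proposition 5. Then there is a learner that, for every $P$ in the model, achieves with probability at least $1-\gamma$*
$$R(P,\hat Q)\le R_\tau(P)+19\eta\qquad\text{and}\qquad\beta(P,\hat Q)\le\tau+11\delta .$$

*Proof.* See Appendix A.7.

### 6.3 Optimality

**Proposition 8.** *Let $\pi_{j,+},\pi_{j,-}$, $j\le M$, be $2M$ probability measures with pairwise disjoint finite supports, and let $F$ be the union of these supports. Suppose that, for some $\rho>0$ and $\zeta\in(0,2]$,*

- *$\|\phi(x)-\phi(x')\|\ge\rho$ for all distinct $x,x'\in F$;*
- *for each $j$, some coupling of $\pi_{j,+}$ and $\pi_{j,-}$ has $\|\phi(x)-\phi(x')\|=\rho$ almost surely;*
- *$\|\mu(\pi_{j,+})-\mu(\pi_{j,-})\|\le\zeta$ for each $j$.*

*There is $c_0>0$, depending only on $m$ and $L$, such that for $\eta\le c_0\rho^2$ and $\delta\le c_0$,*
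$$n^*(\mathcal P_K)\ge\frac{c_0KM}{\delta^2},\qquad n^*(\mathcal P_{\rm TV})\ge\frac{c_0M}{\delta^{2+m}},\qquad n^*(\mathcal P_{\mathcal H})\ge\frac{c_0M}{\delta^{2+m}}\Big(\frac{\sqrt M}{\zeta}\Big)^m .$$

*Proof.* See Appendix A.8.

We can now state the main result.

**Theorem 1.** *In (a)–(d), let $k=k_\alpha$ on $[0,1]^d$ with $0<\alpha\le2$, let $\eta,\delta>0$ be below a small constant, and put $\lambda=\max(\eta,\delta)$. All constants there depend only on $d,\alpha,m,L$.*

*(a) $n^*(\mathcal P_K)\asymp K\eta^{-d/\alpha}\delta^{-2}$.*

*(b) $n^*(\mathcal P_{\rm TV})\asymp\eta^{-d/\alpha}\delta^{-2-m}$.*

*(c) For $\alpha\le1$,*
$$n^*(\mathcal P_{\mathcal H})\asymp\eta^{-d/\alpha-m(d+\alpha)/(2\alpha)}\,\delta^{-2-m}.$$
*For $1<\alpha<2$ the same lower bound holds, and the upper bound holds with an extra factor $\lambda^{-m(d+\alpha)/(2\alpha)}$. This factor is bounded when either $\eta$ or $\delta$ is fixed.*

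*(d) For the Gaussian kernel, $\alpha=2$,*
$$\exp\big(c_1\eta^{-1/2}\log(1/\eta)\big)\lesssim\delta^{2+m}\,n^*(\mathcal P_{\mathcal H})\lesssim\exp\big(C_1(\eta\lambda)^{-1/2}\log(1/\eta)\big).$$

*(e) For any continuous characteristic kernel on a compact metric space with at least two points, and any fixed, sufficiently small $\eta$, we have $n^*(\mathcal P_{\mathcal H})\asymp\delta^{-2-m}$ as $\delta\to0$.*

*Proof.* See Appendix A.9.

Parts (a) and (b) also hold, with $\alpha=2$, for the linear kernel $x\cdot y/d$. They therefore cover the unrelaxed Euclidean problem from which Grünewälder and Khaleghi start.

### 6.4 Comparison to Grünewälder and Khaleghi (2020)

Their Proposition 6 gives the rate $n^{-1/(2m+2)}$ for estimating $Z^\circ$, a variable whose $\beta$-dependence is typically one. Under the same Lipschitz hypothesis, Theorem 1(e) gives the rate $n^{-1/(m+2)}$ for the $\beta$-dependence itself. It requires a continuous characteristic kernel on a compact space, but no density for $S$ and no Donsker condition.

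The exponent $1/(m+2)$ is classical for Lipschitz regression (Stone, 1982). What is new is that it can be attained for all events of the features at once, at nearly optimal distortion.

Our benchmark $R_0(P)$ is at least the distortion of $Z^\circ$, because independence is the stronger constraint. If only $\mathcal H$-independence is wanted, their estimator remains the simpler choice.

## 7 Discussion

Complete independence can be approached from data at nearly optimal distortion, and Theorem 1 gives the number of observations this takes. The lower bounds diverge as $\delta\to0$, so for small $\eta$ no finite sample solves Problem 1 with $\delta=0$ throughout any of the three models. For continuous $S$ the kernel matters: a Lipschitz mean embedding gives polynomial sample sizes for the Laplace kernel, but not for the Gaussian kernel.

Two questions remain. For $\mathcal P_{\mathcal H}$ and $\alpha>1$, our bounds are sharp in each parameter separately (for the Gaussian kernel, in $\eta$ only on the logarithmic scale), but they do not match when both tend to zero. Our results are also purely statistical, and we make no claim about the running time of the first step of the estimator.

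## Appendix A. Proofs

### A.1 Proof of Proposition 1

Suppose that $\phi(x)-\mu(P_s)=\phi(x')-\mu(P_{s'})$. Since $k$ is characteristic, the probability measures $(\delta_x+P_{s'})/2$ and $(\delta_{x'}+P_s)/2$ coincide. Comparing atoms gives $x=x'$. Hence $P_s=P_{s'}$, and so $s=s'$.

The Borel map $(x,s)\mapsto\phi(x)-\mu(P_s)$ is thus injective, and by the Lusin–Souslin theorem it has a Borel inverse on its range. So $S$ is a measurable function of $Z^\circ$, and
$$\beta(Z^\circ,S)=E\,\mathrm{TV}\big(\delta_S,\mathrm{Law}(S)\big)=1-\sum_sP(S=s)^2.\qquad\blacksquare$$

### A.2 Proof of Proposition 2

It suffices to find continuous $a_1,\dots,a_N$ such that for each $(x,z)$ some $j$ satisfies
$$c(x',z)-c(x,z)\le a_j(x')-a_j(x)+\eta\qquad\text{for all }x'. \tag{3}$$
Then (2) holds with the continuous functions $b_j(z)=\sup_{x'}(c(x',z)-a_j(x'))$.

**(a) Finiteness.** Take an $\eta/4$-net $z_1,\dots,z_N$ of $\mathcal Z$ and put $a_j=c(\cdot,z_j)$. Then (3) follows from $2|\langle\phi(x')-\phi(x),z-z_j\rangle|\le4\|z-z_j\|$.

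**(b) Smooth kernels.** The smoothness condition passes from the functions $k(\cdot,y)$ to their convex combinations. It also passes to pointwise limits, since the vectors $v$ lie in a compact ball. Hence for $z\in\mathcal Z$ the function $f=-2z$ satisfies it with constant $6A$. Note that $c(x,z)=k(x,x)+f(x)+\|z\|^2$.

Let $h\in(0,1]$ and $\Lambda=6Ah^{\alpha-2}\ge6A$. Fix $x$ and $z$, and write $u=x'-x$. Since $|u|^\alpha\le h^\alpha+h^{\alpha-2}|u|^2$, there is $v$ with $|v|\le\Lambda$ such that
$$f(x')-f(x)\le v\cdot u+\Lambda|u|^2+\Lambda h^2\qquad\text{for all }x'.$$

Divide $[-1/4,5/4]^d$ into $N=\lceil3/(2h)\rceil^d$ equal cubes with centres $y_j$. The point $y=x-v/(4\Lambda)$ lies in one of them, so $|y-y_j|^2\le dh^2/4$ for some $j$. For this $j$,
$$\begin{aligned}2\Lambda\big(|x'-y_j|^2-|x-y_j|^2\big)&=2\Lambda|u|^2+v\cdot u+4\Lambda\,u\cdot(y-y_j)\\&\ge\Lambda|u|^2+v\cdot u-4\Lambda|y-y_j|^2 .\end{aligned}$$
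Thus the functions $a_j(x)=k(x,x)+2\Lambda|x-y_j|^2$ satisfy (3) with error $(1+d)\Lambda h^2=6A(1+d)h^\alpha$. Take $h^\alpha=\min\{1,\eta/(6A(1+d))\}$. $\blacksquare$

### A.3 Proof of Proposition 3

Fix points $(x_i,s_i)$, $i\le r$. To $(w,t)$ we attach $D=2KN$ counts. For each $(s,j)$, we count the points with $s_i=s$ and $J_w(x_i,s_i)=j$ that lie inside $A_{w,t}$, and those that lie outside. We claim that the counts determine which points lie in $A_{w,t}$.

Let $(w,t)$ and $(w',t')$ have the same counts, and let $j_i$ and $j_i'$ be the labels they assign. By definition,
$$a_{j_i}(x_i)+w_{s_i,j_i}\le a_{j_i'}(x_i)+w_{s_i,j_i'}. \tag{4}$$
When we sum over $i$, the terms in $w$ cancel because the counts agree. So $\sum_ia_{j_i}(x_i)\le\sum_ia_{j_i'}(x_i)$, and by symmetry the two sums are equal. Hence (4) is an equality for every $i$. The tie-breaking rule gives $j_i\le j_i'$, and by symmetry $j_i=j_i'$. Among the points with a given $(s,j)$, the sets $\{a_j>t_{s,j}\}$ are nested, so each is determined by its size. This proves the claim.

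For $r=4D$ there are at most $\binom{5D}{D}\le(5e)^D<2^{4D}$ count vectors. So no set of $4D=8KN$ points is shattered.

The class is pointwise measurable. Indeed, take rational $w^l\to w$ with $w^l_{s,j}-w_{s,j}$ increasing in $j$, and rational $t^l\downarrow t$. Then the indicators of $A_{w^l,t^l}$ converge pointwise to that of $A_{w,t}$.

For such a class, of VC dimension at most $V$, we have $E\Delta(P,P_n)\le C\sqrt{V/n}$ (Vershynin, 2018, Theorem 8.3.23). By the bounded differences inequality, $\Delta(P,P_n)$ exceeds its mean by more than $\sqrt{\log(1/\gamma)/(2n)}$ with probability at most $\gamma$. $\blacksquare$

### A.4 Proof of Proposition 4

**(a) Labelling the given transformation.** Fix $s$, and choose $P_s$ arbitrarily if $P(S=s)=0$. Let $X\sim P_s$ and $Z\sim Q(\cdot\mid X,s)$. Let $I$ be the smallest minimizer of $a_j(X)+b_j(Z)$. Put $q_j=\Pr(I=j)$, let $\nu_{s,j}$ be the law of $Z$ given $I=j$ (arbitrary if $q_j=0$), and put $\bar b_{s,j}=\int b_j\,d\nu_{s,j}$. By (2),
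$$Ea_I(X)+\sum_jq_j\bar b_{s,j}\le Ec(X,Z)+\eta. \tag{5}$$

**(b) Replacing the label by a structured one.** In this step, $j$ ranges over the indices with $q_j>0$ unless stated otherwise. Let $\theta=\eta/\log(N+1)$ and
$$\Phi(w)=\theta\,E\log\sum_je^{-(a_j(X)+w_j)/\theta}+\sum_jq_jw_j .$$
The function $\Phi$ is unchanged when a constant is added to all $w_j$. It is at least $\sum_jq_j(w_j-\min_lw_l)-\max_j\sup|a_j|$. It therefore has a minimizer $w$. The first-order condition says that the probabilities $p_j(x)\propto e^{-(a_j(x)+w_j)/\theta}$ satisfy $Ep_j(X)=q_j$.

The entropy of $p(x)$ is at most $\log N$, so
$$\sum_jp_j(x)\big(a_j(x)+w_j\big)\le\min_j\big(a_j(x)+w_j\big)+\eta .$$
At $x=X$ the minimum is at most $a_I(X)+w_I$. Taking expectations and cancelling $\sum_jq_jw_j$ gives
$$E\sum_jp_j(X)a_j(X)\le Ea_I(X)+\eta. \tag{6}$$

Let $W_{s,j}=w_j-\theta G_j$, where the $G_j$ are independent standard Gumbel variables. For indices with $q_j=0$, let $W_{s,j}$ exceed all these values by $1+2\max_l\sup|a_l|$, where the maximum is over all $l\le N$. Such indices are never selected. By the Gumbel-max identity, $J_W(x,s)$ has law $p(x)$. Doing this for every $s$ defines a random matrix $W$, which we draw independently of the input.

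**(c) The transformation.** Let $Q''$ be the following transformation. Given $(x,s)$, draw $W$, set $J=J_W(x,s)$, and output $Z\sim\nu_{s,J}$. Put $U=a_J(x)+\bar b_{s,J}$. By (2),
$$U\ge\int c(x,z)\,\nu_{s,J}(dz)\ge0. \tag{7}$$
Write $\Pr,E$ when the input has law $P$, and $\Pr',E'$ when it has law $P'$. Under $P$, the labels $J$ and $I$ have the same law given $S$. Therefore $\mathcal L(P,Q'')=\mathcal L(P,Q)$, and (5) and (6) give $EU\le R(P,Q)+2\eta$.

Choose $u\ge0$ and $\xi\in[0,1]$ with $\Pr(U>u)+\xi\Pr(U=u)=2\epsilon$. Let $T$ be the event that $U>u$, or that $U=u$ and an independent coin of bias $\xi$ shows heads. The transformation $Q'$ returns $\phi(x)$ on $T$, and the output of $Q''$ otherwise. It does not depend on $P'$.

**(d) The bounds.** For fixed $W$, the event $\{U>t\}$ is a set in $\mathcal A$. So is every event determined by $(S,J)$, because the $a_j$ are bounded. Averaging over $W$ shows that the probabilities of these events under $P$ and $P'$ differ by at most $\epsilon$. The same holds for $\{U\ge u\}$ by a monotone limit, and for $T$ by a convex combination. Hence $\epsilon\le\Pr'(T)\le3\epsilon$.

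The laws of $(S,J)$ under $P$ and $P'$ are within $\epsilon$ in total variation. Hence so are $\mathcal L(P,Q'')$ and $\mathcal L(P',Q'')$. Passing from $Q''$ to $Q'$ adds at most $\Pr'(T)\le3\epsilon$, which proves the second inequality.

For the first inequality, note that $U\le u$ outside $T$, and that $T\subseteq\{U>t\}$ for $t<u$. By (7),
$$R(P',Q')\le E'(U1_{T^c})=\int_0^u\big({\Pr}'(U>t)-{\Pr}'(T)\big)\,dt\le\int_0^u\Pr(U>t)\,dt\le EU.\qquad\blacksquare$$

### A.5 Proof of Proposition 5

By Proposition 3, $\Delta(P,P_n)\le\epsilon$ with probability at least $1-\gamma$. We work on this event and apply Proposition 4 in both directions.

If $\mathcal L(P,Q)\in\mathcal C$, then $\mathsf T_\epsilon(P,Q)$ is feasible in the first step of the estimator, and its empirical distortion is at most $R(P,Q)+2\eta$. Hence $R(P_n,Q_n)\le R_{\mathcal C}(P)+3\eta$.

Transferring $Q_n$ from $P_n$ to $P$ now gives $R(P,\hat Q)\le R_{\mathcal C}(P)+5\eta$ and $\mathrm{TV}(\mathcal L(P,\hat Q),\mathcal C)\le8\epsilon=\delta/3$. $\blacksquare$

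### A.6 Proof of Proposition 6

**(a) Characteristic kernels.** A signed measure that annihilates $\mathcal H+\mathbb R$ has zero mass and zero embedding, so it vanishes. By the Hahn–Banach and Riesz theorems, $\mathcal H+\mathbb R$ is dense in $C(\mathbb X)$.

By compactness, there is a continuous partition of unity $\psi_1^\circ,\dots,\psi_r^\circ$ that satisfies condition 1 with $\rho^2/2$ in place of $\rho^2$. Put $\xi=\rho^2/24$. Choose $f_i\in\mathcal H+\mathbb R$ uniformly within $\xi/(2r)$ of $(1-\xi)\psi_i^\circ+\xi/r$, and set
$$\psi_i=f_i+\frac1r\Big(1-\sum_lf_l\Big).$$
These functions lie in $\mathcal H+\mathbb R$ and sum to one. Each is within $\xi/r$ of $(1-\xi)\psi_i^\circ+\xi/r$. So $\psi_i\ge0$ and $\sum_i|\psi_i-\psi_i^\circ|\le3\xi$. Condition 1 holds because $\rho^2/2+4\cdot3\xi=\rho^2$. Condition 2 holds with a finite $B$ because there are finitely many partial sums.

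**(b) The case $\alpha<2$.** The Fourier transform of $e^{-|x|^\alpha}$ is a multiple of the isotropic stable density. This density is continuous, positive, and asymptotic to a positive multiple of $|\omega|^{-d-\alpha}$ (Blumenthal and Getoor, 1960, Theorem 2.1). The squared RKHS norm on $\mathbb R^d$ is a constant times the integral of $|\hat f|^2$ divided by that transform (Wendland, 2005, Theorem 10.12), and restriction to the cube does not increase the norm. So for $f\in C_c^\infty(\mathbb R^d)$,
$$\|f\|^2\le C\int|\hat f(\omega)|^2(1+|\omega|)^{d+\alpha}\,d\omega .$$

Fix a smooth $\psi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. For $1/h\in\mathbb N$ take $x_i=hi$ and $\psi_i(x)=\psi(x/h-i)$, where $i\in\{0,\dots,1/h\}^d$. Since $\|\phi(x)-\phi(y)\|^2\le2|x-y|^\alpha$, condition 1 holds for some $h\asymp\rho^{2/\alpha}$.

Every partial sum $f$ is supported in $[-1,2]^d$, and its derivatives of order $l\le d+1$ are bounded by $Ch^{-l}$. We also have
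$$(1+|\omega|)^{d+\alpha}\le h^{-d-\alpha}\big(1+(h(1+|\omega|))^{2d+2}\big).$$
Plancherel's theorem now gives $\|f\|^2\le Ch^{-d-\alpha}$, as required.

**(c) The case $\alpha=2$.** For $D\ge2$ put $r=D+2$, and consider the Fejér–Korovkin kernel
$$F(t)\propto\Big|\sum_{l=0}^D\sin\big((l+1)\pi/r\big)e^{\mathrm ilt}\Big|^2,$$
normalized to have mean one over a period. It is an even trigonometric polynomial of degree $D$, and $F(t)\cos t$ has mean $\cos(\pi/r)$.

For $0\le i<r$ put $t_i=2\pi i/r$ and $x_i=(1+\cos t_i)/2$. For $x=(1+\cos t)/2$ let
$$p_i(x)=\frac{F(t-t_i)+F(t+t_i)}{2r}.$$
This is a polynomial in $x$ of degree at most $D$, nonnegative on $[0,1]$. Averaging over the nodes $t_i$ is exact for trigonometric polynomials of degree less than $r$. Moreover, $|x-x_i|^2\le(1-\cos(t\pm t_i))/2$ for both signs. Hence
$$\sum_ip_i=1,\qquad\sum_ip_i(x)|x-x_i|^2\le\frac{1-\cos(\pi/r)}2\le\frac{\pi^2}{4D^2}.$$
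Tensor products give a partition of unity on $[0,1]^d$, again denoted by $(p_i)$, with $d$ times this bound.

Let $q(x)=e^{-|x|^2}\sum_{l\le D}|x|^{2l}/l!$. On the cube, $0\le1-q\le d^{D+1}/(D+1)!$. We use the functions $qp_i$ together with $1-q$, which is attached to an arbitrary point. Condition 1 then holds for some $D\le C/\rho$.

Each partial sum is a constant plus $e^{-|x|^2}g(x)$, where $g$ is a polynomial of degree at most $3D$ in each variable and $|g|\le e^d$ on the cube. The coefficients of $g$ in the tensor basis of shifted Chebyshev polynomials are at most $(2e)^d$ in absolute value. The absolute values of the coefficients of the $l$th shifted Chebyshev polynomial sum to at most $6^l$. So the absolute values of the monomial coefficients of $g$ sum to at most $C^D$.

Finally, for multi-indices $\nu$, the expansion
$$k_2(x,y)=\sum_\nu\frac{2^{|\nu|}}{\nu!}\,x^\nu e^{-|x|^2}\,y^\nu e^{-|y|^2}$$
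shows that $\|x^\nu e^{-|x|^2}\|^2\le\nu!$. For the monomials of $g$ this is at most $(3D)^{3dD}$. Hence $B(\rho)\le\exp(CD\log D)$. $\blacksquare$

### A.7 Proof of Proposition 7

Let $\ell=1+\lfloor LB\sqrt m/\delta\rfloor$. Divide $[0,1]^m$ into $\ell^m$ equal cubes, and let $\bar S$ be the cube that contains $S$.

For $\mathcal P_{\rm TV}$, put $\tilde X=X$. For $\mathcal P_{\mathcal H}$, take a system as in Definition 2 with norm bound $\ell\delta/(L\sqrt m)>B$, and let $\tilde X=x_i$ with probability $\psi_i(X)$. In both cases, for $s,s'$ in the same cube,
$$\mathrm{TV}\big(\mathrm{Law}(\tilde X\mid S=s),\mathrm{Law}(\tilde X\mid S=s')\big)\le\delta. \tag{8}$$
For $\mathcal P_{\mathcal H}$ this follows from condition 2 and the bound $|\int f\,d(P_s-P_{s'})|\le\|f\|L|s-s'|$.

Let $\tilde P$ be the law of $(\tilde X,\bar S)$. The learner simulates a sample from $\tilde P$ and applies Proposition 5 with $\mathcal C_\tau$. With probability at least $1-\gamma$ it obtains $\tilde Q$ with
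$$R(\tilde P,\tilde Q)\le R_\tau(\tilde P)+5\eta,\qquad\beta(\tilde P,\tilde Q)\le\tau+\delta .$$
For a new observation it draws $\tilde X$, and then $Z\sim\tilde Q(\cdot\mid\tilde X,\bar S)$. By (8), $\mathrm{Law}(Z\mid S)$ is within $\delta$ of $\mathrm{Law}(Z\mid\bar S)$. Hence $\beta(Z,S)\le\tau+2\delta$.

To bound the distortion, let $Z'$ be generated from $(X,S)$ with $\beta(Z',S)\le\tau$. Then $\beta(Z',\bar S)\le\tau$, so the conditional law of $Z'$ given $(\tilde X,\bar S)$ shows that $R_\tau(\tilde P)\le Ec(\tilde X,Z')$. There are three cases.

*If $\tilde X=X$,* we get $Ec(X,Z)\le R_\tau(P)+5\eta$ directly.

*If $1-k$ is a metric and $\rho^2=\eta$,* then $k(x,x)=1$ and
$$|k(x,y)-k(x',y)|\le1-k(x,x')=\tfrac12\|\phi(x)-\phi(x')\|^2.$$
So $|c(x,z)-c(x',z)|\le3\|\phi(x)-\phi(x')\|^2$ for $z\in\mathcal Z$. Exchanging $X$ and $\tilde X$ therefore costs at most $3\eta$ in expectation. We do so twice and get $Ec(X,Z)\le R_\tau(P)+11\eta$.

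*If $\rho^2=\eta\lambda$ with $\lambda=\max(\eta,\delta)$,* we use $\|a+b\|^2\le(1+\lambda)\|a\|^2+2\|b\|^2/\lambda$ twice. This gives
$$Ec(X,Z)\le(1+\lambda)\big((1+\lambda)R_\tau(P)+7\eta\big)+2\eta\le(1+3\lambda)R_\tau(P)+16\eta .$$
In this case the learner replaces $Z$ by $\phi(X)$ with probability $3\delta$, independently of everything else. This adds at most $9\delta$ to $\beta$. Since $(1-3\delta)(1+3\lambda)\le1+3\eta$ and $R_\tau(P)\le1$, the distortion becomes at most $R_\tau(P)+19\eta$. $\blacksquare$

### A.8 Proof of Proposition 8

We show that a solution of Problem 1 reveals most coordinates of a hidden sign vector. We then use Assouad's method (Tsybakov, 2009, Chapter 2).

**(a) A family of distributions.** Suppose that $\mathbb S$ is divided, up to a null set, into blocks $\mathbb S_1,\dots,\mathbb S_G$ of probability $1/G$. Suppose also that $g:\mathbb S\to[-1,1]$ has conditional mean zero and conditional second moment $\kappa>0$ on each block. These objects are specified in (d). For $\sigma\in\{\pm1\}^M$ put
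$$u=\frac1{2M}\sum_j(\pi_{j,+}+\pi_{j,-}),\qquad v_\sigma=\frac1{2M}\sum_j\sigma_j(\pi_{j,+}-\pi_{j,-}).$$
We regard these as vectors indexed by $F$, so that $|v_\sigma|=u$.

For uniform signs, $E\|\mu(v_\sigma)\|^2\le\zeta^2/(4M)$. By Markov's inequality, the set
$$\Sigma_0=\{\sigma:\|\mu(v_\sigma)\|\le5\zeta/\sqrt M\}$$
contains at least $99\%$ of all sign vectors.

Put $\theta=120\delta/\kappa$, and assume that $\theta\le\kappa/480$ and $\eta\le\kappa\rho^2/960$. For $\sigma=(\sigma_1,\dots,\sigma_G)\in\Sigma=\Sigma_0^G$, define $P^\sigma$ by
$$P_s^\sigma=u+\theta g(s)v_{\sigma_b},\qquad s\in\mathbb S_b .$$
Then $P_s^\sigma\ge u/2$. Moving a total mass $\theta|g(s)|/2$ along the given couplings turns $P_s^\sigma$ into $u$. So $R_0(P^\sigma)\le\theta\rho^2/2$.

**(b) A solution nearly determines $\sigma$.** Suppose that $Q$ solves Problem 1 for both $P^\sigma$ and $P^{\sigma'}$. Let $H$ be the fraction of the $GM$ coordinates in which $\sigma$ and $\sigma'$ differ. We show that $H\le1/20$.

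Let $Y$ be the point of $F$ whose feature vector is nearest to $Z$, with ties broken in a fixed order. Let $T_s$ be the transition matrix from $X$ to $Y$ given $S=s$; it depends only on $Q$. If $Y\ne X$, then $c(X,Z)\ge\rho^2/4$. Hence
$$\Pr\nolimits_\sigma(Y\ne X)\le2\theta+4\eta/\rho^2. \tag{9}$$

Define $D_b^\sigma(y)=E_\sigma\big(g(S)1\{S\in\mathbb S_b,\,Y=y\}\big)$. These numbers would vanish if $Y$ and $S$ were independent. Therefore $\sum_b\|D_b^\sigma\|_1\le2\beta(P^\sigma,Q)\le2\delta$, and likewise for $\sigma'$. With $e_b=v_{\sigma_b}-v_{\sigma_b'}$, we have
$$D_b^\sigma-D_b^{\sigma'}=\frac{\theta\kappa}Ge_b+\theta\,E\big(g(S)^21\{S\in\mathbb S_b\}\,e_b(T_S-\mathrm{Id})\big).$$

We know that $\sum_b\|e_b\|_1=2GH$. Since $|e_b|\le2u\le4P_s^\sigma$, we also have
$$\|e_b(T_s-\mathrm{Id})\|_1\le2\sum_x|e_b(x)|\big(1-T_s(x,x)\big)\le8\Pr\nolimits_\sigma(Y\ne X\mid S=s).$$
Summing over $b$ gives $2\theta\kappa H\le4\delta+8\theta\Pr_\sigma(Y\ne X)$. By (9),
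$$H\le\frac1\kappa\Big(\frac{2\delta}\theta+8\theta+\frac{16\eta}{\rho^2}\Big)\le\frac1{60}+\frac1{60}+\frac1{60}=\frac1{20}.$$

**(c) Testing.** Suppose that, for each $\sigma$, a learner succeeds on an event $\mathcal E_\sigma$ that has probability at least $3/4$ under $P^\sigma$. Let $\hat\sigma$ be the first $\sigma'\in\Sigma$ for which $\mathcal E_{\sigma'}$ occurs, and let it be a fixed element if there is none. By (b), the expected fraction of wrong coordinates in $\hat\sigma$ is at most $1/20+1/4=0.3$.

If $\sigma,\sigma'\in\Sigma$ differ in one coordinate, then $\chi^2(P^\sigma,P^{\sigma'})\le8\theta^2/(GM)$. The Kullback–Leibler divergence is at most $\chi^2$. By Pinsker's inequality, the laws of the two samples are therefore within $t=2\theta\sqrt{n/(GM)}$ in total variation.

Fix a coordinate. For at least $98\%$ of the vectors in $\Sigma$, flipping that coordinate gives another vector in $\Sigma$. Pair these vectors. Under the uniform prior on $\Sigma$, the probability of an error in that coordinate is then at least $0.49(1-t)$. So $0.49(1-t)\le0.3$, which forces $t\ge1/3$. That is,
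$$n\ge\frac{GM}{36\theta^2}. \tag{10}$$

**(d) The three models.** For $\mathcal P_K$, take $G=\lfloor K/2\rfloor$ blocks of two equally likely values, with $g=\pm1$ on the two values. Then $\kappa=1$.

For the other two models, let $S$ be uniform on $[0,1]^m$. Let the blocks be the $G=\ell^m$ cubes of side $1/\ell$, and let $g(s)=\prod_i\sin(2\pi\ell s_i)$, so that $\kappa=2^{-m}$. The function $g$ vanishes on the faces of the cubes. Hence, in any seminorm $\|\cdot\|_*$, the map $s\mapsto P_s^\sigma$ is Lipschitz with constant $2\pi\ell\sqrt m\,\theta\max_b\|v_{\sigma_b}\|_*$. The family therefore lies in $\mathcal P_{\rm TV}$, respectively $\mathcal P_{\mathcal H}$, if
$$\ell=\Big\lfloor\frac L{\pi\sqrt m\,\theta}\Big\rfloor,\qquad\text{respectively}\qquad\ell=\Big\lfloor\frac{L\sqrt M}{10\pi\sqrt m\,\theta\zeta}\Big\rfloor .$$
For small $c_0$, both values are at least one and the assumptions made in (a) hold. Substituting into (10) gives the three bounds. $\blacksquare$

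### A.9 Proof of Theorem 1

**Upper bounds.** Apply Propositions 5 and 7 with $\tau=0$, $\gamma=1/4$, and with $\eta/19$ and $\delta/11$ in place of $\eta$ and $\delta$. Bound $N$ by Proposition 2 and $B$ by Proposition 6. For $\alpha\le1$, the function $t\mapsto1-e^{-t^\alpha}$ is increasing and concave and vanishes at zero. So $1-k_\alpha$ is a metric, and the larger choice of $\rho$ in Proposition 7 is available.

**Lower bounds in (a)–(c).** Take the grid $\{0,h,\dots,1\}^d$ with $1/h$ odd. Pair neighbouring points along the first coordinate, and let $\pi_{j,\pm}$ be the corresponding point masses. Then $M\asymp h^{-d}$ and
$$\zeta^2=\rho^2=2(1-e^{-h^\alpha})\in[h^\alpha,2h^\alpha].$$
Choose the smallest such $h$ with $c_0h^\alpha\ge\eta$, so that $h^\alpha\asymp\eta$, and apply Proposition 8. The linear kernel is $2$-smooth, and for it the same grid works with $\rho^2=h^2/d$.

**Lower bound in (d).** Take $M=1$ and $D=\lfloor\sqrt{c_0/\eta}\rfloor$. Let $V$ be the number of heads in $D$ fair coin tosses. Let $\pi_{1,+}$ and $\pi_{1,-}$ be the laws of $(V/D,0,\dots,0)$ given that $V$ is even and odd, respectively. Reversing the first toss couples them, with $\rho^2=2(1-e^{-1/D^2})\ge D^{-2}$.

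For $\omega\sim\mathcal N(0,2)$ we have $e^{-t^2}=Ee^{\mathrm i\omega t}$. Therefore
$$\|\mu(\pi_{1,+})-\mu(\pi_{1,-})\|^2=4^{1-D}E|1-e^{\mathrm i\omega/D}|^{2D}\le4^{1-D}D^{-2D}\frac{(2D)!}{D!}\le4(2D)^{-D}.$$
Apply Proposition 8 with $\zeta=2(2D)^{-D/2}$.

**Lower bound in (e).** Apply Proposition 8 with $M=1$ and point masses at two distinct points. Their feature vectors differ because $k$ is characteristic. $\blacksquare$
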